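\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\push}{{\sc Push}\xspace}
\newcommand{\pull}{{\sc Pull}\xspace}
\newcommand{\pp}{{\sc Push\&Pull}\xspace}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}

\begin{document}

\title{Tight Bounds for Pull Rumor Spreading\\ in Regular Networks with Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the buffer model of Kowalski and Thraves Caro, incoming messages wait in unbounded
FIFO queues, and each node reads one message per synchronous round. Those authors bounded
the expected time of the \pull protocol on $\Delta$-regular graphs of diameter $D$ by
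$O(D^2\Delta\log\Delta)$. We prove the bound $O((D+\Delta)(D+\log(n/\Delta)))$, where $n$
is the number of nodes, which saves a factor $\Omega(\min\{D,\Delta\})$. For $\Delta\ge3$,
$D\ge30$ and every feasible $n$, we match it with a $\Delta$-regular graph that has at most
$n$ nodes and diameter at most $D$. For non-regular graphs we prove the bound
$O(\Delta^2\log\Delta\sum_{i=1}^{D}E_{max}^i)$, where $\Delta$ is the maximum degree and
$E_{max}$ is the maximum load of a node. The base $E_{max}$ is optimal, and the previously
stated bound with base $E_{max}-1$ does not hold.
\\

\noindent
{\bf Keywords:} Randomized rumor spreading, pull protocol, FIFO buffers, regular graphs,
tight bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the rumor spreading problem, one node of a network knows a piece of information that all
other nodes have to learn. Two basic randomized solutions are \push and \pull
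\cite{Demers}. Under \push, each informed node forwards the rumor to a random neighbor in
every round. Under \pull, each uninformed node asks a random neighbor for it. Running both
together gives \pp.

The classical analysis lets a node serve any number of calls in a round. Kowalski and
Thraves Caro \cite{KT} proposed a model in which a node reads a single message per round,
while the others wait in a buffer. They showed that this does not affect \push, but can
slow \pull down exponentially, because the rumor has to wait behind old requests. Call
$E_v=\sum_{u\in N(v)}1/d_u$ the \emph{load} of node $v$, where $d_u$ is the degree of $u$,
and let $E_{max}=\max_vE_v$. For diameter $D$ and maximum degree $\Delta$, the main bounds
stated in \cite{KT} on the expected time of \pull are $O(D^2\Delta\log\Delta)$ for regular
graphs and $O(\Delta\log\Delta\,(E_{max}-1)^D)$ for general graphs. No lower bound for
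regular graphs is given there. Regular graphs are the critical case, since every load
equals the reading rate.

\paragraph{Our contributions.}
We determine the worst-case time of \pull on regular graphs up to a constant factor. All
results concern unbounded FIFO buffers, with an answer delivered in the round after the
request is read. They hold for every rule for ordering simultaneous messages that does not
see future random choices.

On every connected $\Delta$-regular graph with $n$ nodes and diameter $D$, the expected time
is
\[
O\bigl((D+\Delta)(D+\log(n/\Delta))\bigr),
\]
with an exponential tail (Theorem~\ref{t:regular-upper}). In particular it is
$O(D(D+\Delta)\log\Delta)$, which improves the bound of \cite{KT} by a factor of order
$\min\{D,\Delta\}$. For $\Delta\ge3$, $D\ge30$ and every feasible $n$, some $\Delta$-regular
graph with at most $n$ nodes and diameter at most $D$ attains the displayed bound
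(Theorem~\ref{t:regular-lower}). The main difficulty in the upper bound is that buffers
also contain duplicate copies of the rumor, which the recursion in \cite{KT} does not
count.

For non-regular graphs we prove the bound $O(\Delta^2\log\Delta\sum_{i=1}^DE_{max}^i)$
(Theorem~\ref{t:general-upper}). We also give trees that need at least $E_{max}^{D-5}$
rounds in expectation (Corollary~\ref{c:base}). Hence the correct base is $E_{max}$, and the
general bound of \cite{KT} fails as stated. Finally, on every tree, an explicit product of
loads determines the expected time up to a factor $O((D+\Delta^2)(D+\log n))$
(Theorems~\ref{t:general-upper} and~\ref{t:tree-lower}).

Section~\ref{sec:rel-work} discusses earlier work and Section~\ref{sec:model} fixes the
model. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:conclusions} lists open questions.

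\section{Related work}\label{sec:rel-work}

Without buffers, Feige, Peleg, Raghavan and Upfal \cite{FPRU} proved that \push finishes in
$O(\Delta(D+\log n))$ rounds with high probability. We follow their plan of bounding the
delay along one shortest path with a very small failure probability. Giakkoupis
\cite{Giakkoupis} proved the bound $O(\Phi^{-1}\log n)$ for \pp on graphs of conductance
$\Phi$.

The closest work is \cite{KT}, from which we take the model, the parameter $E_{max}$ and the
idea of using a chain of stars as a slow instance. Kiwi and Thraves Caro \cite{Kiwi} also
give upper and lower bounds for rumor spreading with FIFO buffers, and report large
slowdowns. We were unable to consult the text of that article, so our quantitative
comparisons are with \cite{KT}. By Theorem~\ref{t:regular-lower}, our worst-case bound for
regular graphs cannot be improved in the model studied here.

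Another way to limit the work of a node is to drop all incoming requests but one. Daum, Kuhn
and Maus \cite{DKM} showed that, when the served request is chosen at random, this slows
\pull down by a factor $O((\Delta/\delta)\log n)$, where $\delta$ is the minimum degree.
Related restrictions are studied in \cite{GN,DK}. In those models no backlog is carried from
one round to the next.

Our estimates for a single queue are classical. They use Lindley's formula \cite{Lindley}
and Kingman's martingale bound \cite{Kingman}. Bounding traffic by a linear function plus an
error with an exponential tail is standard in stochastic network calculus \cite{YS}. To
treat many queues together we use negative association \cite{DR,JP}.

\section{Model}\label{sec:model}

The network is a simple connected graph $G$ on a set $V$ of $n\ge3$ nodes, with diameter $D$
and maximum degree $\Delta$. Node $v$ has neighborhood $N(v)$, degree $d_v$ and load $E_v$.
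The loads sum to $n$, so $E_{max}\ge1$. We put $\rho_v=\max\{1,E_v\}$ and
$y^+=\max\{y,0\}$. Hidden constants are absolute unless stated otherwise.

\paragraph{Buffers.}
Each node has an unbounded FIFO buffer, which is initially empty. Messages that arrive at a
node in the same round are ordered by a \emph{tie-breaking rule}. The rule may be random or
adversarial. It may depend on everything that has happened so far, but not on future random
choices.

\paragraph{Local steps of the \pull algorithm.}
Initially only the source $s$ is informed. For each node $u$ and round $t\ge1$, let $X_u(t)$
be an independent, uniformly random neighbor of $u$. Round $t$ has two parts.
\begin{enumerate}
\item Each uninformed node $u$ sends a \emph{request} to $X_u(t)$. These requests, and the
answers produced in round $t-1$, \emph{arrive} in the buffers of their recipients.
\item Each node with a nonempty buffer reads and removes its first message. An informed node
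that reads a request produces an \emph{answer}, which carries the rumor to the sender. An
uninformed node that reads an answer becomes informed. In all other cases the message is
discarded.
\end{enumerate}
The order of events within a round is left implicit in \cite{KT}, and this is the convention
we adopt. A node never receives more than one message from the same neighbor in a round. The
choice $X_u(t)$ is defined even when $u$ is informed and does not use it.

\paragraph{Arrival times.}
Let $a_v$ be the round in which the first answer arrives at $v$, and let $\tau_v\ge a_v$ be
the round in which $v$ reads it. We set $a_s=\tau_s=0$. By the FIFO order,
\begin{equation}\label{e:fifo}
\text{a request sent to $w$ in round $r$ is answered if $r>a_w$, and is discarded if $r<a_w$.}
\end{equation}
Let $\mathcal F_t$ be the history up to the end of round $t$, including the unused choices.
The choices of round $t$ are independent of $\mathcal F_{t-1}$. The event $\{a_v\le t\}$
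belongs to $\mathcal F_{t-1}$.

\paragraph{Objective function.}
The spreading time is $\tau=\max_v\tau_v$. For a given tie-breaking rule, the \emph{time
complexity} $T(G)$ is the maximum of $\Ex[\tau]$ over all sources. Every result below holds
for every tie-breaking rule.

\section{\pull protocol: upper bounds in the buffer model}\label{sec:upper}

Consider the passage of the rumor from a node $u$ to a neighbor $v$ in a regular graph,
around round $t$. It takes about $\Delta$ rounds until $v$ calls $u$, and the request then
finds about $\sqrt t$ older requests ahead of it. Over $D$ hops, these two delays suggest a
total time of order $D\Delta+D^2$.

There is a third delay. Node $u$ keeps sending requests until it reads the rumor, and many
of them may be answered. Up to $\Delta$ answers can arrive per round, so about $\Delta^2$
duplicates could get ahead of the request of $v$. We control them as follows. If $u$
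receives many duplicates, then its neighbors must have held the rumor long before $u$ did.
In that case $u$ missed many opportunities to get a quick answer, which is unlikely.

\subsection{Delays along a path}

For a node $v$ and an integer $t\ge0$, define
\begin{align*}
A_v(t)&=|\{(u,r): 1\le r\le t,\ X_u(r)=v\}|,\\
F_v(t)&=\max_{0\le q\le t}\bigl(q+A_v(t)-A_v(q)\bigr),\\
S_v(t)&=|\{r: 1\le r\le t,\ a_{X_v(r)}\le r\}|.
\end{align*}
Note that $F_v(t)\ge t$ and $F_v(0)=0$. At most $A_v(t)-A_v(q)$ requests arrive at $v$ in
rounds $q+1,\dots,t$. By \eqref{e:fifo}, at most $S_v(t)$ answers arrive at $v$ by round $t$.

\begin{lemma}\label{l:hop}
Let $w$ be a node with $a_w<\infty$. Then
\begin{equation}\label{e:read}
\tau_w\le F_w(a_w)+1.
\end{equation}
Moreover, if $X_u(r)=w$ and $r>a_w$, then
\begin{align}
a_u&\le F_w(r)+S_w(r)+1,\label{e:fine}\\
a_u&\le F_w(a_w)+3\Delta(r-a_w).\label{e:crude}
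\end{align}
\end{lemma}

\begin{proof}
Take a message that arrives at $w$ in round $r$. Let $q\in\{0,\dots,r-1\}$ be the last round
before $r$ at whose end the buffer of $w$ was empty. From round $q+1$ on, $w$ reads in every
round until it reaches this message. So the message is read in round $q+j$, where $j$ is its
position among the arrivals of rounds $q+1,\dots,r$. Only requests precede the first answer,
which gives \eqref{e:read}. For $w=s$, \eqref{e:read} is trivial.

Now let $X_u(r)=w$ and $r>a_w$. If $u$ is informed before round $r$, then $a_u<r$ and both
bounds hold. Otherwise $u$ sends the request, and the answer arrives in round $q+j+1$.
Counting requests and answers separately gives $q+j\le F_w(r)+S_w(r)$, and hence
\eqref{e:fine}.

For \eqref{e:crude}, recall that at most $\Delta$ messages arrive per round and that no
answer arrives before round $a_w$. If $q\le a_w$, this gives
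$q+j\le F_w(a_w)+\Delta(r-a_w+1)$. If $q>a_w$, the same bound holds, since
$q+j\le q+\Delta(r-q)\le a_w+\Delta(r-a_w)$. Finally,
$\Delta(r-a_w+1)+1\le3\Delta(r-a_w)$.
\end{proof}

By Lemma~\ref{l:hop} and induction on the distance from $s$, all $a_v$ and $\tau_v$ are
almost surely finite. The next two lemmas use Ville's inequality: a nonnegative
supermartingale that starts at $1$ ever reaches $\lambda$ with probability at most
$1/\lambda$.

\begin{lemma}\label{l:hits}
For each node $u$ and round $t$, let $B_u(t)\subseteq N(u)$ be determined by
$\mathcal F_{t-1}$. Let $H$ be the number of pairs $(u,t)$ with $X_u(t)\in B_u(t)$, and let
$M=\sum_{u,t}|B_u(t)|/d_u$. For every $x\ge0$,
\[
\Pr[H>2M+2x]\le e^{-x}\qquad\text{and}\qquad\Pr[M>2H+2x]\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $H_t$ and $M_t$ be the contributions of the first $t$ rounds. The choices within a round
are independent, and $1+p(e^\theta-1)\le\exp(p(e^\theta-1))$. Hence
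$\exp(\theta H_t-(e^\theta-1)M_t)$ is a supermartingale for every real $\theta$. Apply
Ville's inequality with $\theta=\ln2$ and with $\theta=-\ln2$. Each of the bounds
$H_t\ln2\le M_t+x$ and $M_t/2\le H_t\ln2+x$ then holds for all $t$ with probability at least
$1-e^{-x}$. Let $t\to\infty$.
\end{proof}

In applications of Lemma~\ref{l:hits}, the sets that we do not specify are empty. For a fixed
path $s=v_0,v_1,\dots,v_\ell$ and $0\le i<\ell$, put
\[
r_i=\min\{t>a_{v_i}:X_{v_{i+1}}(t)=v_i\},\qquad g_i=r_i-a_{v_i}.
\]
Take $B_{v_{i+1}}(t)=\{v_i\}$ for $a_{v_i}<t\le r_i$, a condition determined by
$\mathcal F_{t-1}$. Then $H=\ell$ and $M\ge\sum_ig_i/\Delta$, so
\begin{equation}\label{e:gaps}
\Pr\Bigl[\sum_{i<\ell}g_i>2\Delta(\ell+x)\Bigr]\le e^{-x}.
\end{equation}

To bound the backlog of requests, define for $0<\eta\le1$
\[
Y_v(\eta)=\sup_{t\ge0}\bigl(F_v(t)-(1+\eta)\rho_vt\bigr)\ \ge 0.
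\]

\begin{lemma}\label{l:envelope}
Fix $\eta_v\in(0,1]$ and $c_v\in[0,1]$ for each node $v$. For every $x\ge0$,
\[
\Pr\Bigl[\sum_vc_v\eta_vY_v(\eta_v)>8\Bigl(x+\sum_vc_v\Bigr)\Bigr]\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Fix $v$, and write $\eta=\eta_v$, $\rho=\rho_v$ and $Z(t)=A_v(t)-E_vt$. For $q\le t$ we have
$q+A_v(t)-A_v(q)\le\rho t+Z(t)-Z(q)$. Therefore $Y_v(\eta)\le W_++W_-$, where
\[
W_\pm=\sup_{t\ge0}\bigl(\pm Z(t)-\eta\rho t/2\bigr).
\]
Each increment of $A_v$ is a sum of independent indicators with total mean $E_v\le\rho$. For
$|\theta|\le1$ we have $e^\theta-1-\theta\le\theta^2$, so
$\exp(\theta Z(t)-\theta^2\rho t)$ is a supermartingale. Taking $\theta=\pm\eta/2$ gives
$\Pr[W_\pm>y]\le e^{-\eta y/2}$, and thus $\Ex[e^{\eta W_\pm/4}]\le2$. The Cauchy--Schwarz
inequality yields $\Ex[e^{\eta Y_v(\eta)/8}]\le2$. By Jensen's inequality,
$\Ex[e^{c_v\eta Y_v(\eta)/8}]\le2^{c_v}$.

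We now use the following fact \cite{DR,JP}. If finitely many balls are placed in bins
independently, with arbitrary distributions, then the indicators of the events ``ball $i$
lands in bin $v$'' are negatively associated. In particular,
$\Ex[\prod_vf_v]\le\prod_v\Ex[f_v]$ whenever each $f_v$ is a nonnegative nondecreasing
function of the indicators of bin $v$.

Here the balls are the pairs $(u,t)$, and $(u,t)$ lands in bin $X_u(t)$. The variable
$Y_v(\eta_v)$ is a nondecreasing function of the indicators of bin $v$. Restricting the
suprema to finitely many rounds and using monotone convergence, we get
\[
\Ex\Bigl[\exp\Bigl(\sum_vc_v\eta_vY_v(\eta_v)/8\Bigr)\Bigr]\le2^{\sum_vc_v}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Regular graphs}

In this subsection $G$ is $\Delta$-regular, so $\rho_v=1$ for all $v$. The first lemma counts
missed opportunities.

\begin{lemma}\label{l:missed}
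Fix a set $U\subseteq V$, integers $t_u\ge0$ for $u\in U$, and $y\ge0$. With probability at
least $1-e^{-y}$ the following implication holds: if $a_u\ge t_u$ for all $u\in U$, then
\[
\sum_{u\in U}\frac1\Delta\sum_{w\in N(u)}\bigl(t_u-F_w(a_w)\bigr)^+\le3\Delta(|U|+2y).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ denote the left-hand side. For $u\in U$ let
\[
B_u(t)=\{w\in N(u): a_w<t\ \text{ and }\ F_w(a_w)+3\Delta(t-a_w)<t_u\}.
\]
When $a_w<t$, the value $F_w(a_w)$ is known by the end of round $t-1$. So $B_u(t)$ is
determined by $\mathcal F_{t-1}$. A neighbor $w$ of $u$ lies in $B_u(t)$ for at least
$(t_u-F_w(a_w))^+/(3\Delta)-1$ values of $t$. Hence $M\ge\Sigma/(3\Delta)-|U|$.

By \eqref{e:crude}, $X_u(t)\in B_u(t)$ implies $a_u<t_u$. Thus $H=0$ whenever $a_u\ge t_u$
for all $u\in U$. By Lemma~\ref{l:hits}, $M\le2H+2y$ with probability at least $1-e^{-y}$,
and the claim follows.
\end{proof}

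We would like to use Lemma~\ref{l:missed} with $t_u=a_u$, but these times are random. We
therefore keep only a subsequence of the path on which they increase, and round them to a
grid with $O(D)$ points. This leaves $e^{O(D)}$ possibilities, few enough for a union bound.

\begin{lemma}\label{l:target}
For every node $v$ and every $x\ge D$, we have $\Pr[a_v>1300(D+\Delta)x]\le4e^{-x}$.
\end{lemma}

\begin{proof}
Fix a shortest path $s=v_0,\dots,v_\ell=v$, with $r_i$ and $g_i$ as above. Set
\[
h=\lfloor150(D+\Delta)x/D\rfloor+1,\qquad L=8Dh,\qquad\eta=\frac1{12D}.
\]
Then $1200(D+\Delta)x<L\le1300(D+\Delta)x$. Write $Y_w=Y_w(\eta)$ and
$\bar Y_i=\frac1\Delta\sum_{w\in N(v_i)}Y_w$. For every node $w$,
\begin{equation}\label{e:horizon}
F_w(t)\le t+\eta L+Y_w\qquad(0\le t\le L).
\end{equation}
A \emph{profile} is a set $I\subseteq\{0,\dots,\ell-1\}$ together with a nondecreasing
sequence $(k_i)_{i\in I}$ in $\{0,\dots,8D\}$. There are at most
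$2^D\cdot2^{9D}\le e^{7D}$ profiles.

\medskip\noindent\emph{Four likely events.}
We claim that each of the following fails with probability at most $e^{-x}$.
\begin{enumerate}
\item[(i)] $\sum_{i<\ell}g_i\le4\Delta x$.
\item[(ii)] $\sum_{i<\ell}(Y_{v_i}+2\bar Y_i)\le576Dx$.
\item[(iii)] For every $I\subseteq\{0,\dots,\ell-1\}$,
\[
\sum_{i\in I}S_{v_i}(r_i)\le4x+2\sum_{i\in I}\frac1\Delta\sum_{w\in N(v_i)}(r_i+1-a_w)^+.
\]
\item[(iv)] For every profile such that $a_{v_i}\ge k_ih$ for all $i\in I$,
\[
\sum_{i\in I}\frac1\Delta\sum_{w\in N(v_i)}\bigl(k_ih-F_w(a_w)\bigr)^+\le51\Delta x.
\]
\end{enumerate}
For (i), use \eqref{e:gaps} and $\ell\le x$.

In (ii), each $Y_w$ has coefficient at most $3$, and the coefficients sum to $3\ell$. Apply
Lemma~\ref{l:envelope} with $c_w$ equal to one third of the coefficient of $Y_w$. The
resulting bound is $24(x+\ell)/\eta\le576Dx$.

For (iii), fix $I$ and take $B_{v_i}(t)=\{w\in N(v_i):a_w\le t\}$ for $i\in I$ and
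$t\le r_i$. These sets are determined by $\mathcal F_{t-1}$. Here
$H=\sum_{i\in I}S_{v_i}(r_i)$, and $M$ is at most the double sum in (iii). Apply
Lemma~\ref{l:hits} with $2x$ in place of $x$. The total failure probability over all $I$ is
at most $2^De^{-2x}\le e^{-x}$.

For (iv), apply Lemma~\ref{l:missed} to each profile with $y=8x$. We have
$3\Delta(D+16x)\le51\Delta x$, and the total failure probability is at most
$e^{7D-8x}\le e^{-x}$.

\medskip\noindent\emph{Choosing the profile.}
Assume that (i)--(iv) hold, and suppose for a contradiction that $a_v>L$. For each
$t\in\{0,\dots,L-1\}$, take the largest index $i$ with $a_{v_i}\le t$. Then $i<\ell$, and
$a_{v_i}\le t<a_{v_j}$ for all $j>i$. Let $I$ be the set of indices obtained in this way.
The times $a_{v_i}$, $i\in I$, are increasing and smaller than $L$. The intervals
$[a_{v_i},a_{v_{i+1}})$, $i\in I$, are nonempty and cover $\{0,\dots,L-1\}$. Hence
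\begin{equation}\label{e:cover}
L\le\sum_{i\in I}\bigl(\min\{a_{v_{i+1}},L\}-a_{v_i}\bigr)
\le\sum_{i\in I}\bigl(g_i+\eta L+Y_{v_i}+S_{v_i}(r_i)+1\bigr).
\end{equation}
The second inequality holds term by term. If $r_i\le L$, it follows from \eqref{e:fine} and
\eqref{e:horizon}. If $r_i>L$, then $L-a_{v_i}<g_i$.

Put $k_i=\lfloor a_{v_i}/h\rfloor$ for $i\in I$. This is a profile to which (iv) applies.

\medskip\noindent\emph{Counting the duplicates.}
For $i\in I$ we have $r_i+1\le k_ih+h+g_i$. So for every $w\in N(v_i)$,
\[
(r_i+1-a_w)^+\le g_i+h+(k_ih-a_w)^+\le g_i+h+\eta L+Y_w+\bigl(k_ih-F_w(a_w)\bigr)^+.
\]
The last step is trivial if $a_w>k_ih$. Otherwise it is \eqref{e:horizon} with $t=a_w$. Now
(iii), (i) and (iv) give
\[
\sum_{i\in I}S_{v_i}(r_i)\le4x+110\Delta x+2Dh+2D\eta L+2\sum_{i\in I}\bar Y_i.
\]
Substitute this into \eqref{e:cover}, and use (i), (ii) and $D\le x$. Since
$2Dh=3D\eta L=L/4$, we obtain
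\[
L\le2Dh+3D\eta L+114\Delta x+576Dx+5x\le L/2+581(D+\Delta)x.
\]
This contradicts $L>1200(D+\Delta)x$. Therefore (i)--(iv) imply $a_v\le L$.
\end{proof}

\begin{theorem}\label{t:regular-upper}
There is an absolute constant $C$ such that, for every connected $\Delta$-regular graph $G$
with $n\ge3$ nodes and diameter $D$, every source and every $z\ge0$,
\[
\Pr\bigl[\tau>C(D+\Delta)(D+\ln(n/\Delta)+z)\bigr]\le10e^{-z}.
\]
Consequently, $T(G)=O((D+\Delta)(D+\log(n/\Delta)))$. In particular,
$T(G)=O(D(D+\Delta)\log\Delta)$.
\end{theorem}

\begin{proof}
Put $x=D+\ln(n/\Delta)+z$ and $t_0=\lceil1300(D+\Delta)x\rceil$. Call a node $v$ \emph{late}
if $a_v>t_0$. By Lemma~\ref{l:target}, the expected number of late nodes is at most
$4ne^{-x}\le4\Delta e^{-z}$. So with probability at least $1-8e^{-z}$ there are at most
$\Delta/2$ of them.

The set of late nodes is determined by $\mathcal F_{t_0}$. Condition on a history in which
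its size is at most $\Delta/2$. In each later round, each node chooses a neighbor that is not
late with probability at least $1/2$. Let $t_1=t_0+\lceil2(\ln n+z)\rceil$. Except with
probability $n2^{-(t_1-t_0)}\le e^{-z}$, every node $u$ has a round $r\in(t_0,t_1]$ in which
$X_u(r)$ is not late.

Let $Y=\max_wY_w(1)$, so that $F_w(t)\le2t+Y$ for all $w$ and $t$. By
Lemma~\ref{l:envelope} and a union bound, $Y\le8(1+\ln n+z)$ except with probability
$e^{-z}$.

Suppose that all three events occur. Since $S_w(r)\le r$, inequality \eqref{e:fine} gives
$a_u\le3t_1+Y+1$ for every $u$. Then \eqref{e:read} gives $\tau\le6t_1+3Y+3$. As
$\ln n+z\le x+\Delta$, this is $O((D+\Delta)x)$, which proves the tail bound. Integrating over
$z$ bounds the expectation. The last claim follows from $n\le\Delta^D+1$.
\end{proof}

\subsection{General graphs}

Fix a breadth-first search (BFS) tree rooted at the source $s$. Let $\Pi_s$ be the maximum
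of $\prod_{i=1}^\ell\rho_{v_i}$ over the paths $s=v_0,v_1,\dots,v_\ell$ of this tree. Clearly
$\Pi_s\le E_{max}^D$.

\begin{theorem}\label{t:general-upper}
For every connected graph $G$ and every source $s$,
\[
\Ex[\tau]=O\bigl(\Pi_s(D+\Delta^2)(D+\log n)\bigr).
\]
If $G$ is not regular, then also
\[
T(G)=O\Bigl(\Delta^2\log\Delta\sum_{i=1}^DE_{max}^i\Bigr).
\]
\end{theorem}

\begin{proof}
Fix positive numbers $\eta_1,\dots,\eta_D$ with sum $1$. Consider a path
$s=v_0,\dots,v_\ell$ of the BFS tree, and write $f_i=F_{v_i}(a_{v_i})$ and
$Y_i=Y_{v_i}(\eta_i)$. Then $f_0=0$, and \eqref{e:crude} gives
\[
f_i\le(1+\eta_i)\rho_{v_i}(f_{i-1}+3\Delta g_{i-1})+Y_i.
\]
Unrolling this recursion and using \eqref{e:read} and $\prod_i(1+\eta_i)\le e$, we get
\begin{equation}\label{e:unroll}
\tau_{v_\ell}\le1+e\sum_{i=1}^\ell(3\Delta g_{i-1}+Y_i)\prod_{j=i}^\ell\rho_{v_j}.
\end{equation}
Let $\xi_i=g_{i-1}/\Delta+\eta_iY_i$. By \eqref{e:gaps} and Lemma~\ref{l:envelope},
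\begin{equation}\label{e:xi}
\Pr[\xi_1+\dots+\xi_\ell>10(\ell+x)]\le2e^{-x}.
\end{equation}

For the first bound take $\eta_i=1/D$, so that
$3\Delta g_{i-1}+Y_i\le(3\Delta^2+D)\xi_i$. Apply \eqref{e:xi} with $x=\ln n+z$ to the path
leading to each node. With probability at least $1-2e^{-z}$,
\[
\tau\le1+10e\,\Pi_s(3\Delta^2+D)(D+\ln n+z).
\]
Integrating over $z$ proves the first bound.

Now let $G$ be non-regular. Some node of degree $\Delta$ has a neighbor of smaller degree, so
$E_{max}\ge1+1/(\Delta(\Delta-1))$. Put $\beta_i=E_{max}^{-(i-1)/2}$,
$K=\sum_{i=1}^D\beta_i$ and $\eta_i=\beta_i/K$. Grouping the terms of $K$ in pairs gives
\begin{equation}\label{e:K}
1\le K\le2\sum_{j=0}^{D-1}E_{max}^{-j}\le\frac{2E_{max}}{E_{max}-1}\le2\Delta^2.
\end{equation}
The product in \eqref{e:unroll} is at most $E_{max}^D\beta_i^2$. Since $\beta_i\le1$ and
$\beta_i=K\eta_i$, it follows that
\[
\tau_{v_\ell}\le1+3e\Delta^2E_{max}^D\sum_{i=1}^\ell\beta_i\xi_i.
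\]
There are at most $\Delta^j$ nodes at depth $j\ge1$. Apply \eqref{e:xi} with
$x=j\ln(2\Delta)+z$ to the path leading to each of them. With probability at least
$1-2e^{-z}$, all prefixes of all paths from $s$ in the tree satisfy
$\xi_1+\dots+\xi_j\le20j\ln(2\Delta)+10z$. The weights $\beta_i$ decrease from $\beta_1=1$,
so summation by parts gives $\sum_{i\le\ell}\beta_i\xi_i\le20K\ln(2\Delta)+10z$ on every such
path. Integrating over $z$ yields $\Ex[\tau]=O(\Delta^2\log\Delta\cdot KE_{max}^D)$. By
\eqref{e:K}, $KE_{max}^D\le2\sum_{i=1}^DE_{max}^i$.
\end{proof}

\section{\pull protocol: lower bounds in the buffer model}\label{sec:lower}

Each node $w\ne s$ gets its first answer from a neighbor $w'$ with $\tau_{w'}<a_w$. Tracing
these neighbors back leads to the source. Hence, for $p\ne w$,
\begin{equation}\label{e:cut}
\text{if every path from $s$ to $w$ contains $p$, then $a_w>\tau_p$.}
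\end{equation}

\subsection{Regular graphs}

We turn a tree into a regular graph without creating routes that bypass its nodes. Let
$\Delta\ge3$, $k\ge1$ and $1\le b\le b_{max}$, where
$b_{max}=\max\{1,\lfloor\Delta/2\rfloor-1\}$. Start with the complete $b$-ary tree of depth
$k$, whose root is the source. We call its nodes \emph{tree nodes}.

Suppose first that $\Delta\ge4$. Replace each edge between a parent $p$ and a child $v$ by a
\emph{link}. This is a copy of $K_{\Delta+1}$ with two disjoint edges removed. The ends of
one removed edge are joined to $p$, and the ends of the other are joined to $v$. Each tree
node now has even degree $\Delta-m$ for some $m\ge0$. If $m>0$, we attach a \emph{pad} to it,
as follows. Take $K_{\Delta+2}$, and remove the edges of a path on $m+2$ nodes and of a
perfect matching on the other $\Delta-m$ nodes. Join the $m$ inner nodes of the path to the
tree node.

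For $\Delta=3$, a link is $K_4$ with one edge removed. One end of that edge is joined to $p$
and the other to $v$. Each tree node then gets one pad with $m=1$ for each edge that it lacks.

The resulting graph $G(\Delta,b,k)$ is $\Delta$-regular. Links and pads have diameter $2$, so
$G(\Delta,b,k)$ has diameter at most $8k+6$. It has at most $3\Delta+6\le5\Delta$ nodes per
tree node. For a tree node $v$ with parent $p$, let $U_v$ be the set of neighbors of $v$ in
the link to $p$. The construction and \eqref{e:cut} give three properties.
\begin{enumerate}
\item[(P1)] The sets $N(v)\cup\{v\}$ of distinct tree nodes $v$ are disjoint.
\item[(P2)] If $v$ is a child of $p$, then $a_w>\tau_p$ for all $w\in N(v)\cup\{v\}$.
\item[(P3)] The first answer to $v$ comes from $U_v$, and
$|U_v|/\Delta\le\min\{1/2,2/\Delta\}$.
\end{enumerate}
The next two lemmas find one branch on which calls are late and one on which queues are long.

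\begin{lemma}\label{l:calls}
On $G(\Delta,b,k)$ we have $\Ex[\tau]\ge k\Delta\ln(b+1)/4$.
\end{lemma}

\begin{proof}
Put $\sigma_s=0$. For a child $v$ of $p$, put
$\sigma_v=\min\{t>\sigma_p:X_v(t)\in U_v\}$. We show by induction that $\tau_v\ge\sigma_v$.
By (P3), \eqref{e:fifo} and (P2), the first answer to $v$ responds to a request sent to some
$w\in U_v$ in a round $t\ge a_w>\tau_p\ge\sigma_p$. Thus $\tau_v\ge t\ge\sigma_v$.

The differences $\sigma_v-\sigma_p$ are independent geometric variables with parameter
$\pi=|U_v|/\Delta$. Since $-\ln(1-\pi)\le2\pi\le4/\Delta$, each stochastically dominates an
exponential variable with mean $\Delta/4$. The maximum of $b$ of them therefore has mean at
least $(\Delta/4)\sum_{i=1}^b1/i\ge(\Delta/4)\ln(b+1)$. Descend from the root, always moving
to a child with the largest difference, and add up the $k$ steps.
\end{proof}

\begin{lemma}\label{l:queues}
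On $G(\Delta,b,k)$ we have $\Ex[\tau]=\Omega(k^2\ln(b+1))$.
\end{lemma}

\begin{proof}
There is an absolute constant $\gamma\in(0,1/16]$ such that
\begin{equation}\label{e:binomial}
\Pr\bigl[\mathrm{Bin}(\Delta j^2,1/\Delta)\ge(j+1)^2\bigr]\ge\gamma
\qquad\text{for all integers }\Delta\ge3,\ j\ge2.
\end{equation}
Indeed, the mean is $j^2$ and the variance is at least $2j^2/3$, so the threshold is at most
four standard deviations above the mean. The Berry--Esseen theorem, whose error here is
$O(1/j)$ uniformly in $\Delta$, gives \eqref{e:binomial} for all large $j$. For each of the
finitely many other $j$, the probability is positive for every $\Delta\ge3$, and it tends to
a positive Poisson tail as $\Delta\to\infty$.

Let $\mu=1+\lfloor\ln b/\ln(1/\gamma)\rfloor$. Then $b\gamma^\mu\ge\gamma$ and
$\mu=\Omega(\ln(b+1))$. We descend from the root with a counter $j$, initially $1$. A child
$v$ of the current node $p$ is \emph{slow} if
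\begin{itemize}
\item $j=1$ and $X_v(t)\notin U_v$ for all $t\le4\mu$, or
\item $j\ge2$ and $A_v(\mu j^2)\ge\mu(j+1)^2$.
\end{itemize}
If there is a slow child, we move to the first such child and increase $j$ by one. Otherwise
we move to the first child and keep $j$.

We claim that the current node $p$ satisfies $\tau_p\ge\mu j^2$ whenever $j\ge2$. By (P2), a
step that keeps $j$ preserves this. By (P3), the step from $j=1$ to $j=2$ establishes it. Now
let $j\ge2$ and let $v$ be slow. By (P2), all neighbors of $v$ send requests throughout rounds
$1,\dots,\mu j^2$, and no answer arrives at $v$ in these rounds. So $v$ must read
$A_v(\mu j^2)\ge\mu(j+1)^2$ requests before it reads the rumor. This proves the claim.

Given $j$, whether $v$ is slow depends only on the choices of the nodes in $N(v)\cup\{v\}$.
By (P1), conditionally on the descent so far, the $b$ children are slow independently. Each is
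slow with probability at least $\gamma^\mu$. For $j=1$ this follows from
$2^{-4\mu}\ge\gamma^\mu$. For $j\ge2$, apply \eqref{e:binomial} to $\mu$ disjoint blocks of
$j^2$ rounds. Hence every step increases the counter with conditional probability at least
$1-(1-\gamma^\mu)^b\ge1-e^{-\gamma}$.

Let $J$ be the final value of the counter. Then $\Ex[J-1]\ge(1-e^{-\gamma})k$ and
$\tau\ge\mu(J-1)^2$. The lemma follows from Jensen's inequality.
\end{proof}

Every $\Delta$-regular graph of diameter $D$ has between $\Delta D/3$ and $\Delta^D+1$ nodes.
The next theorem covers this whole range.

\begin{theorem}\label{t:regular-lower}
Let $\Delta\ge3$, $D\ge30$ and $\Delta D/3\le n\le\Delta^D+1$. The maximum of $T(G)$ over
connected $\Delta$-regular graphs with at most $n$ nodes and diameter at most $D$ is
\[
\Theta\bigl((D+\Delta)(D+\log(n/\Delta))\bigr).
\]
Without the restriction on the number of nodes, it is $\Theta(D(D+\Delta)\log\Delta)$.
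\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:regular-upper}. Let
$k=\lfloor D/30\rfloor\ge D/60$, so that $8k+6\le D$. The graph $G(\Delta,1,k)$ has at most
$5\Delta(k+1)\le\Delta D/3\le n$ nodes. Take the largest $b\le b_{max}$ for which
$G(\Delta,b,k)$ has at most $n$ nodes.

If $b=b_{max}$, then $k\ln(b+1)=\Omega(D\ln\Delta)=\Omega(\ln n)$. Otherwise
$G(\Delta,b+1,k)$ has more than $n$ nodes, so $n<10\Delta(b+1)^k$. In both cases we also have
$k\ln(b+1)=\Omega(D)$, and therefore
\[
k\ln(b+1)=\Omega(D+\ln(n/\Delta)).
\]
Lemmas~\ref{l:calls} and~\ref{l:queues} give
$T(G(\Delta,b,k))=\Omega((k+\Delta)\,k\ln(b+1))$, which is the required bound. For the last
claim take $n=\Delta^D$.
\end{proof}

\subsection{Trees}

On a tree, the factor $\Pi_s$ in Theorem~\ref{t:general-upper} is always necessary.

\begin{theorem}\label{t:tree-lower}
If $G$ is a tree, then $\Ex[\tau]\ge\Pi_s$ for every source $s$.
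\end{theorem}

\begin{proof}
Take a path $s=v_0,\dots,v_\ell$. Node $v_1$ must call $s$ before it is informed, so
$\Ex[\tau_{v_1}]\ge d_{v_1}\ge\rho_{v_1}$.

For $i\ge2$, write $v=v_i$ and $p=v_{i-1}$. By \eqref{e:cut}, all neighbors of $v$, including
$p$, send requests throughout rounds $1,\dots,\tau_p$, and $a_v>\tau_p$. Hence
$\tau_v\ge\max\{\tau_p,A_v(\tau_p)\}$. The event $\{\tau_p\ge t\}$ belongs to
$\mathcal F_{t-1}$, so it is independent of $A_v(t)-A_v(t-1)$. It follows that
\[
\Ex[A_v(\tau_p)]=\sum_{t\ge1}E_v\Pr[\tau_p\ge t]=E_v\,\Ex[\tau_p].
\]
Thus $\Ex[\tau_v]\ge\rho_v\Ex[\tau_p]$, and the theorem follows by induction along the path.
\end{proof}

\begin{corollary}\label{c:base}
For all $\Delta\ge3$ and $D\ge6$, there is a tree $G$ with maximum degree $\Delta$, diameter
$D$ and $E_{max}=\Delta-2+2/\Delta$ such that $T(G)\ge E_{max}^{D-5}$.
\end{corollary}

\begin{proof}
We modify the ends of the chain of stars from \cite{KT}. Take a path with $D-4$ edges. Attach
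$\Delta-2$ leaves to each of its $D-5$ inner nodes. Attach $\Delta-1$ paths of length two to
each of its two ends. The diameter is $D$. The inner nodes have load $\Delta-2+2/\Delta$, the
two ends have load $(\Delta-1)/2+1/\Delta$, and all other nodes have load at most
$1+1/\Delta$. So the inner nodes attain $E_{max}$. Apply Theorem~\ref{t:tree-lower} with the
source at one end of the original path.
\end{proof}

For fixed $\Delta$ and growing $D$, Theorem~\ref{t:general-upper} shows that these trees have
$T(G)=\Theta(E_{max}^D)$, with constants depending on $\Delta$. This exceeds the bound
$O(\Delta\log\Delta\,(E_{max}-1)^D)$ stated in \cite{KT} by a factor exponential in $D$. The
reason is that a rumor arriving in round $t$ at a node of load $E_{max}$ waits for about
$(E_{max}-1)t$ further rounds, so it is read around round $E_{max}t$.

\section{Conclusions}\label{sec:conclusions}

For $\Delta\ge3$, $D\ge30$ and feasible $n$, the worst-case time of \pull on regular networks
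with FIFO buffers is of order $(D+\Delta)(D+\log(n/\Delta))$. In the first factor, $\Delta$
comes from waiting for the right call and $D$ comes from waiting in critically loaded queues.
When $D=O(\Delta)$, the time is within the bound $O(\Delta(D+\log n))$ known for \push without
buffers.

For non-regular networks we have found the base of the exponential growth, but we have not
determined the best polynomial factor in front of it. Our lower bound for regular graphs is a
worst-case statement, and families such as complete graphs or expanders call for a separate
analysis. It would also be interesting to know whether counting missed opportunities gives
tight bounds for \pp, or for buffers of bounded size.

\begin{thebibliography}{99}

\bibitem{DKM}
Daum, S., Kuhn, F., Maus, Y.:
Rumor spreading with bounded in-degree. arXiv:1506.00828 (2015)

\bibitem{Demers}
Demers, A., et al.:
Epidemic algorithms for replicated database maintenance.
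SIGOPS Oper. Syst. Rev. \textbf{22} (1988) 8--32

\bibitem{DK}
Doerr, B., Kostrygin, A.:
Randomized rumor spreading revisited (long version). arXiv:2303.11150 (2023)

\bibitem{DR}
Dubhashi, D., Ranjan, D.:
Balls and bins: a study in negative dependence.
Random Struct. Algorithms \textbf{13}(2) (1998) 99--124

\bibitem{FPRU}
Feige, U., Peleg, D., Raghavan, P., Upfal, E.:
Randomized broadcast in networks.
Random Struct. Algorithms \textbf{1}(4) (1990) 447--460

\bibitem{GN}
Ghaffari, M., Newport, C.:
How to discreetly spread a rumor in a crowd. arXiv:1607.05697 (2016)

\bibitem{Giakkoupis}
Giakkoupis, G.:
Tight bounds for rumor spreading in graphs of a given conductance.
In: STACS. Volume 9 of LIPIcs (2011) 57--68

\bibitem{JP}
Joag-Dev, K., Proschan, F.:
Negative association of random variables with applications.
Ann. Statist. \textbf{11}(1) (1983) 286--295

\bibitem{Kingman}
Kingman, J.F.C.:
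A martingale inequality in the theory of queues.
Proc. Cambridge Philos. Soc. \textbf{60} (1964) 359--361

\bibitem{Kiwi}
Kiwi, M., Thraves Caro, C.:
FIFO queues are bad for rumor spreading.
IEEE Trans. Inform. Theory \textbf{63}(2) (2017)

\bibitem{KT}
Kowalski, D.R., Thraves Caro, C.:
Randomized rumor spreading in ad hoc networks with buffers.
arXiv:1812.11903 (2018; manuscript dated 2013)

\bibitem{Lindley}
Lindley, D.V.:
The theory of queues with a single server.
Proc. Cambridge Philos. Soc. \textbf{48} (1952) 277--289

\bibitem{YS}
Yaron, O., Sidi, M.:
Performance and stability of communication networks via robust exponential bounds.
IEEE/ACM Trans. Netw. \textbf{1}(3) (1993) 372--385

\end{thebibliography}

\end{document}
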